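# Combinatorial Pure Exploration with Optimal Dependence on the Reward Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration (CPE), a learner samples $n$ arms to find the member of a decision class with the largest total mean. Known non-asymptotic bounds for general decision classes with $R$-sub-Gaussian rewards charge every arm as if it were Gaussian with variance $R^2$. We give bounds in terms of the actual reward distributions. They hold for every decision class, under tail assumptions ranging from boundedness to a finite moment of any order $p>1$. We define a complexity $\mathbf C$ and give an algorithm that does not know the variances and, for $\mathbf C\ge n$, uses
$$O\big(\mathbf C\,[\log(1/\delta)+k\log(2n/k)+\log\log(3+\mathbf C)]\big)$$
samples, where $k$ is the width of the class. We prove that $\Omega(\mathbf C\log(1/\delta))$ samples are necessary on every instance that meets the tail assumption with constant slack, provided $\mathbf C/n$ exceeds a constant. The quantity $\mathbf C$ is at most a constant times the best previous coefficient of $\log(1/\delta)$, and it can be almost quadratically smaller. A second tuning of the algorithm needs only a maximization oracle and improves the guarantee of CLUCB under weaker assumptions.

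## 1 Introduction

A pure exploration learner samples the arms of a bandit only to make one good decision at the end. Often the decision is a structured set of arms, such as a route, a spanning tree or an assignment of advertisements to slots. The noise in these applications is far from uniform. Clicks are rare, a few links fluctuate much more than the others, and delays can be heavy-tailed.

Chen, Lin, King, Lyu and Chen [1] formalized these tasks as *combinatorial pure exploration*. Their main theorem states that, for $R$-sub-Gaussian rewards, the CLUCB algorithm finds the best member of a decision class $\mathcal M$ with probability $1-\delta$ using
$$O\big(R^2\,\mathrm{width}(\mathcal M)^2\,\mathbf H\log(nR^2\mathbf H/\delta)\big)\tag{1}$$
samples, where $\mathbf H$ is the sum of the inverse squared gaps. Chen, Gupta, Li, Qiao and Wang [2] found the optimal coefficient $\rho$ of $\log(1/\delta)$ for unit-variance Gaussian arms. With $\Delta_{\min}$ the smallest gap, their algorithm uses
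$$O\big(\rho\log\delta^{-1}+\rho\log\Delta_{\min}^{-1}\,(\log|\mathcal M|+\log\log\Delta_{\min}^{-1})\big)$$
samples in expectation. Katz-Samuels et al. [3] replaced $\rho\log|\mathcal M|$ by a squared Gaussian width.

These bounds see the rewards only through their means and $R$. Any such bound must cover Gaussian arms, so it cannot fall below order $R^2\rho\log(1/\delta)$.

Going below this barrier raises three difficulties. First, one cannot simply replace $R$ by each arm's standard deviation, because an arm that looks deterministic may hide a rare large reward. Second, the best allocation depends on the variances, and small variances cannot be estimated to relative accuracy within the optimal budget. Third, a separate confidence interval for each arm charges $\log(1/\delta)$ to every arm of a set, which can lose a factor of the width.

**Our results.** We attach to each arm a *modulus*, which measures how far its mean can move within the tail class for a given amount of Kullback–Leibler divergence. The moduli define two allocation programs, with values $\mathbf C\le\mathbf B\le \mathrm{width}(\mathcal M)\,\mathbf C$. Apart from a doubly logarithmic term and an initial sample of each arm, we prove the following.

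- An algorithm, DA-CLUCB, uses $O(\mathbf C\log(1/\delta)+\mathbf B\log n)$ samples, both with high probability and in expectation (Theorem 1). We always have $\mathbf C\le4R^2\rho$. For every decision class there are sub-Gaussian instances on which our bound is nearly the square root of the bounds in [1, 2, 3], at any fixed confidence (Example 2).
- With two calls to a maximization oracle per round, the algorithm uses $O(\mathbf B\log(n/\delta))$ samples. Here $\mathbf B\le4R^2\,\mathrm{width}(\mathcal M)^2\mathbf H$, so this improves (1), and it does so assuming only finite variance.
- The term $\mathbf C\log(1/\delta)$ is necessary on each instance that meets the tail assumption with constant slack, whatever the shapes of its distributions (Theorem 2).

We do not claim that the term $\mathbf B\log n$ is instance-optimal. For Gaussian arms of variance $R^2$ and moderate $\delta$, the bounds of [2, 3] can be smaller. Alternating pulls between their algorithms and ours gives the smallest of the bounds up to a constant factor. We have not optimized constants.

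## 2 Problem Formulation

Arm $e\in[n]$ has an unknown reward distribution $\varphi_e$, with mean $w(e)$ and variance $\sigma_e^2$. All samples are independent. The learner is given a decision class $\mathcal M\subseteq2^{[n]}$ with $|\mathcal M|\ge2$. We write $w(M)=\sum_{e\in M}w(e)$ and assume that it has a unique maximizer $M_*\in\mathcal M$. Let
$$\Delta(M)=w(M_*)-w(M),\qquad D_M=M\triangle M_*,\qquad \Delta_e=\min_{M:\,e\in D_M}\Delta(M),\qquad \mathbf H=\sum_e\Delta_e^{-2},$$
where an empty minimum is $+\infty$.

We write $k=\mathrm{width}(\mathcal M)\le n$. We need only one property of the width, which is immediate from its definition through exchange classes in [1]. For any distinct $M,M'\in\mathcal M$, there is a nonempty $S\subseteq M\triangle M'$ with $|S|\le k$ such that $M\triangle S$ and $M'\triangle S$ both belong to $\mathcal M$.

**Tail classes.** Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Phi(0)=0$ and $\Phi(1)=1$. The class $\mathcal P(\Phi,R)$ consists of the distributions with
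$$\mathbb E\,\Phi\big((X-\mathbb EX)^2/R^2\big)\le1.$$
The learner knows $\Phi$ and $R$, and knows that every $\varphi_e$ lies in this class. For $y\ge1$, let $\psi(y)=\max\{x:\Phi(x)\le y\}$. Define $g(0)=0$,
$$g(h)=Rh\sqrt{\psi(1/h)}\quad(0<h\le1),\qquad g(h)=R\sqrt h\quad(h>1).$$

| Assumption | $\Phi(x)$ | $g(h)$ for $h\le1$ |
|---|---|---|
| Within $R$ of the mean | $x$ on $[0,1]$, then $\infty$ | $Rh$ |
| Sub-Gaussian | $2^x-1$ | $Rh\sqrt{\log_2(1+1/h)}$ |
| $p$-th moment, $p\ge2$ | $x^{p/2}$ | $Rh^{1-1/p}$ |

The second row is the assumption of [1], up to absolute constant factors in $R$ [4, Proposition 2.5.2]. Moments of order $1<p<2$ are treated in Appendix C.

An algorithm is *$\delta$-correct* if, on every instance in the tail class with a unique optimum, it stops almost surely and outputs $M_*$ with probability at least $1-\delta$. We denote its number of samples by $T$.

## 3 Algorithm, Moduli and Sample Complexity

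Distribution-Adaptive CLUCB (DA-CLUCB) keeps the central idea of CLUCB, which is to compare the empirical leader with an optimistic challenger. It differs in two ways. Each arm has a ladder of confidence radii, and the challenger distributes one shared budget $L$ among the ladders. Effort is then spread over the arms in proportion to the radii that the challenger chose.

**Estimator.** Fix integers $a\ge1$ and $L\ge0$, and take $s\ge2(a+L)$ samples of arm $e$. For each *level* $v\in\{0,\dots,L\}$, put $u=a+v$ and form $2u-1$ disjoint blocks of $m=\lfloor s/(2u-1)\rfloor$ samples. A block with mean $\bar X$ and empirical variance $\hat\sigma^2=m^{-1}\sum_l(X_l-\bar X)^2$ gives the interval
$$\bar X\pm\big(20\hat\sigma/\sqrt m+200\,g(1/m)\big).\tag{2}$$
Let $I(v)$ be the closed interval from the median of the left endpoints to the median of the right endpoints. Let $J(v)=\bigcap_{v'=v}^LI(v')$. These intervals increase with $v$, and $J(L)\neq\emptyset$. The estimate $\hat w(e)$ is the midpoint of the first nonempty $J(v)$. The radius $\mathrm{rad}_e(v)$ is the length of $J(v)$, or zero if $J(v)$ is empty.

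**Algorithm.** The algorithm runs in epochs $i=1,2,\dots$. Put $\lambda_i=\lceil\log_2(4i^2/\delta)\rceil$. There are two tunings:

- *joint:* $a_i=\lceil\log_2(2+n/\lambda_1)\rceil$ and $L_i=3\lambda_i$;
- *box:* $a_i=\lambda_i+\lceil\log_2(2n)\rceil$ and $L_i=0$.

---

**Algorithm 1** DA-CLUCB, epoch $i$

1. Set $a=a_i$, $L=L_i$ and $S_i=2^i(a+L)$. Discard all earlier samples. Pull each arm $S_i$ times. Set its count $T(e)$ and its *credit* $c(e)$ to $S_i$.
2. For each arm $e$, compute $\hat w(e)$ and $\mathrm{rad}_e(\cdot)$ from its $T(e)$ samples. Choose $\hat M\in\arg\max_{M\in\mathcal M}\hat w(M)$.
3. Over $M\in\mathcal M$ and $v\in\mathbb Z_{\ge0}^n$ with $\sum_ev_e\le L$, maximize
$$\hat w(M)-\hat w(\hat M)+\sum_{e\in M\triangle\hat M}\mathrm{rad}_e(v_e).$$
Let $(\tilde M,v)$ be a maximizer and $G\ge0$ the maximum. If $G=0$, return $\hat M$.
4. Let $D=\tilde M\triangle\hat M$. Raise each credit $c(e)$, $e\in D$, continuously at rate $\mathrm{rad}_e(v_e)$, until $\sum_ec(e)=2nS_i$ or some arm has $c(e)=2T(e)$.
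5. If $\sum_ec(e)=2nS_i$, start epoch $i+1$. Otherwise, pull each arm with $c(e)=2T(e)$ another $T(e)$ times, double its count, and go to step 2.

---

We call one pass through steps 2–5 a *round*. If $G>0$, some rate in step 4 is positive, because $\hat w(\tilde M)\le\hat w(\hat M)$. We always have $T(e)\le c(e)\le2T(e)$, so epoch $i$ uses at most $2nS_i$ samples. Each round except the last adds at least $S_i$ samples and leaves the total below $2nS_i$. Hence an epoch has at most $n$ rounds.

**Oracle.** For fixed $v$, step 3 is one call to a maximization oracle for $\mathcal M$. The weights are $\hat w(e)-\mathrm{rad}_e(v_e)$ on $\hat M$ and $\hat w(e)+\mathrm{rad}_e(v_e)$ elsewhere. The box tuning therefore makes two oracle calls per round. The joint tuning must also optimize over $v$, and we do not claim that this takes polynomial time for a general class.

### 3.1 Sample complexity

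**Modulus.** The modulus of arm $e$ is
$$\omega_e(h)=\sigma_e\sqrt h+g(h).$$
The two terms correspond to two ways of moving a mean at divergence cost $h$. One can reweight the existing rewards, or one can add a rare reward as large as the tail class permits.

**Two allocation programs.** With $\tau$ and $\beta$ ranging over $(0,\infty)^n$, define
$$\mathbf C=\inf\Big\{\sum_e\tau_e:\ \sum_{e\in D_M}\omega_e(x_e/\tau_e)\le\Delta(M)\ \text{ for all }M\in\mathcal M\text{ and all }x\ge0\text{ with }\sum_ex_e\le1\Big\},\tag{3}$$
$$\mathbf B=\inf\Big\{\sum_e\beta_e:\ \sum_{e\in D_M}\omega_e(1/\beta_e)\le\Delta(M)\ \text{ for all }M\in\mathcal M\Big\}.\tag{4}$$
In (3) the arms share one unit of divergence, and in (4) each arm has its own unit. For comparison, the Gaussian complexity of [2, 3] is
$$\rho=\inf\Big\{\sum_e\tau_e:\ \sum_{e\in D_M}1/\tau_e\le\Delta(M)^2\ \text{ for all }M\in\mathcal M\Big\}.$$
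Let $\nu_e$ solve $\omega_e(1/\nu_e)=\Delta_e$, with $\nu_e=0$ if $\Delta_e=\infty$. The distribution-dependent version of $\mathbf H$ is $\mathbf H_\varphi=\sum_e\nu_e$.

**Proposition 1.** *We have $\mathbf C\le\mathbf B\le k\mathbf C$ and $\mathbf H_\varphi\le\mathbf C\le k\mathbf H_\varphi$. Moreover, $\mathbf H_\varphi\le4R^2\mathbf H$ and $\mathbf C\le4R^2\rho$.*

Our main result follows. Its hidden constants are absolute, and in particular do not depend on $\Phi$.

**Theorem 1.** *Let $\delta\in(0,1)$, let $\mathcal M$ be any decision class, and let $\varphi_1,\dots,\varphi_n\in\mathcal P(\Phi,R)$. Put $\Lambda=\log(2/\delta)+\log\log(3+\mathbf C)$. With probability at least $1-\delta$, DA-CLUCB returns $M_*$ and satisfies the following.*

*(a) With the joint tuning,*
$$T=O\Big((\mathbf C+n)\Lambda+(\mathbf B+n)\log\Big(2+\frac n{\log(2/\delta)}\Big)\Big).$$

*(b) With the box tuning, $T=O\big((\mathbf B+n)(\Lambda+\log n)\big)$, and the algorithm makes $O(n\log(2+\mathbf B/n))$ oracle calls.*

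*The same sample bounds hold for $\mathbb E[T]$.*

Running the joint tuning with confidence $2^{-k}\delta$ and using $\mathbf B\le k\mathbf C$ gives
$$T=O\big((\mathbf C+n)\,[\Lambda+k\log(2n/k)]\big).\tag{5}$$

By Proposition 1, $\mathbf B\le k^2\mathbf H_\varphi\le4R^2k^2\mathbf H$. Part (b) therefore implies (1) whenever $n=O(R^2k^2\mathbf H)$, for instance when all gaps are at most $kR$.

### 3.2 Examples

**Example 1** (Matroids). For the bases of a matroid, which include top-$K$ sets and spanning trees, $k\le2$ [1]. Hence $\mathbf C$ and $\mathbf B$ are both of order $\mathbf H_\varphi$. If all gaps are at most $R$, the box tuning uses $O(\mathbf H_\varphi(\Lambda+\log n))$ samples, where
$$\nu_e\asymp\frac{\sigma_e^2}{\Delta_e^2}+\begin{cases}R/\Delta_e&\text{for bounded rewards},\\ (R/\Delta_e)\sqrt{\log(2R/\Delta_e)}&\text{for sub-Gaussian rewards},\\ (R/\Delta_e)^{p/(p-1)}&\text{for a bounded $p$-th moment}.\end{cases}$$

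**Example 2** (Rare rewards). Fix any class $\mathcal M$ and any $w_0\in[0,1]^n$ with a unique optimum. Let arm $e$ be Bernoulli with mean $\theta w_0(e)$, and tell the learner only that the rewards are sub-Gaussian with $R=1$. As $\theta\to0$, both $\mathbf H$ and $\rho$ have order $\theta^{-2}$, so the bounds of [1, 2, 3] are $\Omega(\theta^{-2})$. In contrast, $\sigma_e^2\le\theta$ gives $\mathbf B\le k^2\mathbf H_\varphi=O(\theta^{-1}\sqrt{\log(1/\theta)})$.

**Example 3** (Paths). Consider two disjoint paths with $n$ edges in total, bounded rewards, and gap $\Delta\le R/n^2$. Suppose that one edge has variance $R^2$ and the others are deterministic. Then $R^2k^2\mathbf H=n^3R^2/\Delta^2$ and $R^2\rho=n^2R^2/\Delta^2$. In (4) we may give $16R^2/\Delta^2$ to the noisy edge and $2nR/\Delta$ to each other edge. Thus $\mathbf C\le\mathbf B\le18R^2/\Delta^2$.

For paths between two vertices of a directed acyclic graph, step 3 of the joint tuning takes time polynomial in $n$ and $L$. Order the vertices topologically. To an arc $f=(x,y)$, attach the group
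$$\{f\}\triangle\{f'\in\hat M:\text{the tail of }f'\text{ lies in }[x,y)\}.$$
For any path $M$, the groups of its arcs partition $M\triangle\hat M$. A knapsack computation gives the best total radius of each group for each budget in $\{0,\dots,L\}$. Dynamic programming over pairs (vertex, budget used) then solves step 3.

## 4 Lower Bound

The next theorem applies to the given reward distributions themselves. It does not pass to worst-case distributions with the same means and variances.

**Theorem 2.** *Let $\eta\in(0,1/2]$ and $\delta\in(0,0.4)$. Let $\mathcal M$ be any decision class, and let $\varphi_1,\dots,\varphi_n\in\mathcal P(\Phi,(1-\eta)R)$. On this instance, every algorithm that is $\delta$-correct for $\mathcal P(\Phi,R)$ satisfies*
$$\mathbb E[T]\ge\Big(\frac{\eta^2\mathbf C}{1600}-\frac n2\Big)\log\frac1{2.4\delta}.$$

Suppose that the instance lies in $\mathcal P(\Phi,R/2)$, that $\mathbf C\ge6400n$, and that $\delta\le0.1$. By Theorem 2 and (5), its optimal expected sample complexity is $\Theta(\mathbf C\log(1/\delta))$ as soon as
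$$\log(1/\delta)\ge k\log(2n/k)+\log\log(3+\mathbf C).$$
One algorithm attains this on all such instances. Changing $R$ by a constant factor changes $\mathbf C$ by a constant factor, by (6) below. The conclusion therefore also holds in the exact model of [1], on every instance whose sub-Gaussian constant is at most a sufficiently small absolute multiple of $R$.

For larger $\delta$, the width term in (5) cannot be dropped in general. There are Gaussian problems with $\log|\mathcal M|=\Theta(n)$ on which every $\delta$-correct algorithm needs $\Omega(n\rho)$ samples for some means [2], whereas $k\log(2n/k)=O(n)$.

## 5 Related Work

After [1], bounds for general decision classes were refined in [5, 2, 6, 3]. Jiang, Li and Qiao [7] gave a version of CLUCB with iterated-logarithm confidence intervals, and Jourdan et al. [8] studied asymptotic optimality. These guarantees use a known noise scale. Sharper terms independent of $\delta$ are known for matroids [9] and for a single best Gaussian arm, where the gap-entropy conjecture was recently resolved [10, 11].

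The closest distribution-dependent result is due to Lu, Tao and Zhang [12]. For a single best arm with rewards in $[0,1]$, they obtain $\sum_e(\sigma_e^2/\Delta_e^2+1/\Delta_e)\log(1/\delta)$ up to doubly logarithmic terms, without a $\log n$ term. They also construct a hard instance for prescribed gaps and variances. Weltz et al. [13] treat linear bandits with unknown variances and Gaussian or strictly sub-Gaussian noise. Their bound has a factor $\log(1/\Delta_{\min})$ and an additive term quadratic in the ratio of the largest to the smallest variance. Camilleri et al. [14] use robust estimators for linear bandits under a known variance bound. Optimal rates as $\delta\to0$ have been studied for exponential families [15, 16], for heavy-tailed best-arm identification [17], and for general models [18].

Several of our tools are borrowed. The estimator combines empirical Bernstein intervals [19] with the median-of-means method, and intersects intervals across confidence levels as in Devroye et al. [20]. A divergence budget shared by the arms of a set appears in the semi-bandit index of Combes et al. [21]. The charging argument is a weighted form of the witness-set method for computing with uncertain data [22]. Program (3) follows the lower-bound programs of [15, 2]. Dang et al. [23] use a similar split between a tail perturbation and a reweighting to prove lower bounds for estimating one mean.

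## 6 Conclusion

At high confidence, the sample complexity of CPE is given by an allocation program built from one modulus per arm. This holds for every decision class and a wide range of tail assumptions, and the program's value can be attained without knowing the variances. We leave open whether $k\log(2n/k)$ in (5) can be lowered to $k+\log n$, and what the right complexity is for distributions on the boundary of the tail class.

# Supplementary Material

## Organization

Appendix A proves Proposition 1 and Theorem 1. Appendix B proves Theorem 2. Appendix C extends both theorems to rewards whose variance may be infinite.

## A Analysis of DA-CLUCB (Theorem 1)

**Notations.** When one arm is under discussion, we drop its index, write $\mu$ for its mean, and put $Y=X-\mu$. We set $c_0=3200$ and $x_+=\max\{x,0\}$.

### A.1 Preparatory Lemmas

**Lemma 1.** *For a distribution in $\mathcal P(\Phi,R)$, we have $\sigma\le R$ and $\omega(h)\le2R\sqrt h$. For $t\ge1$ and $h\ge0$,*
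$$\sqrt t\,\omega(h)\le\omega(th)\le t\,\omega(h).\tag{6}$$
*For $y\ge1$ and $b=R^2\psi(y)$,*
$$\mathbb E\big[Y^2\mathbf 1\{Y^2>b\}\big]\le b/y.\tag{7}$$

*Proof.* Convexity makes $\Phi(x)/x$ nondecreasing. Hence $\Phi(x)\ge x$ for $x\ge1$, and $1\le\psi(y)\le y$. Jensen's inequality gives $\Phi(\sigma^2/R^2)\le1$, so $\sigma\le R$.

The function $\psi$ is nondecreasing. Also $\Phi(\psi(ty)/t)\le y$, so $\psi(ty)\le t\psi(y)$. It follows that $g(h)/h$ is nonincreasing, and that $g(h)/\sqrt h$ is nondecreasing and at most $R$. This proves (6) and the bound on $\omega$.

If $\psi(y)<x'\le x$, then $\Phi(x)/x\ge\Phi(x')/x'>y/x'$. Letting $x'\downarrow\psi(y)$ gives $x\le\Phi(x)\psi(y)/y$ for all $x>\psi(y)$. Substitute $x=Y^2/R^2$ and take expectations to obtain (7). ∎

By (6), $\omega$ is a continuous increasing bijection of $[0,\infty)$, so $\nu_e$ is well defined.

*Proof of Proposition 1.* Let $M\ne M_*$, and let $S\subseteq D_M$ be given by the width property. The sets $M_1=M_*\triangle S$ and $M'=M\triangle S$ satisfy
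$$D_{M_1}=S,\qquad D_{M'}=D_M\setminus S,\qquad\Delta(M)=\Delta(M_1)+\Delta(M').$$
By induction on $|D_M|$, it suffices to check the constraints of (3) and (4) when $|D_M|\le k$.

Every point feasible for (4) is feasible for (3), so $\mathbf C\le\mathbf B$. If $\tau$ is feasible for (3) and $|D_M|\le k$, take $x_e=1/k$ on $D_M$ and zero elsewhere. This shows that $k\tau$ is feasible for (4), so $\mathbf B\le k\mathbf C$.

Arms with $\Delta_e=\infty$ occur in no constraint and can be ignored. For any other arm $e$, take $M$ attaining $\Delta_e$ and let $x$ be the $e$-th unit vector. Then (3) forces $\tau_e\ge\nu_e$, so $\mathbf H_\varphi\le\mathbf C$. Conversely, let $\tau_e=k\nu_e$. For $|D_M|\le k$, (6) and the Cauchy–Schwarz inequality give
$$\sum_{e\in D_M}\omega_e(x_e/\tau_e)\le\sum_{e\in D_M}\sqrt{x_e/k}\,\Delta_e\le\Delta(M).$$
Thus $\mathbf C\le k\mathbf H_\varphi$.

Finally, $\omega_e(h)\le2R\sqrt h$ gives $\nu_e\le4R^2/\Delta_e^2$. It also gives $\sum_{e\in D_M}\omega_e(x_e/\tau_e)\le2R\big(\sum_{e\in D_M}1/\tau_e\big)^{1/2}$, and hence $\mathbf C\le4R^2\rho$. ∎

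### A.2 Confidence Intervals

Call a block of $m$ samples *good* if its interval (2) contains $\mu$ and has half-length at most $200\,\omega(1/m)$.

**Lemma 2.** *A block is good with probability at least $31/32$.*

*Proof.* Let $\bar Y=\bar X-\mu$. By the inequalities of Chebyshev and Markov, with probability at least $0.98$,
$$|\bar Y|\le10\sigma/\sqrt m\qquad\text{and}\qquad\hat\sigma\le10\sigma.\tag{8}$$
The second inequality bounds the half-length. It remains to show that the interval contains $\mu$. Put $b=R^2\psi(m)$, so that $g(1/m)=\sqrt b/m$.

**Case (1):** $\sigma^2\le400b/m$. Then (8) gives $|\bar Y|\le200\,g(1/m)$.

**Case (2):** $\sigma^2>400b/m$. Since $\sigma^2\le R^2\le b$, we have $m>400$. So (8) gives $\bar Y^2\le\sigma^2/4$. Let $\bar V$ be the block average of $\min\{Y^2,b\}$. By (7),
$$\mathbb E\bar V\ge\sigma^2-b/m\ge\tfrac{399}{400}\sigma^2.$$
Also $\mathrm{Var}\,\bar V\le b\sigma^2/m\le\sigma^4/400$. Hence $\Pr[\bar V<\sigma^2/2]\le400/199^2<0.011$. If (8) holds and $\bar V\ge\sigma^2/2$, then $\hat\sigma^2\ge\bar V-\bar Y^2\ge\sigma^2/4$, and so $|\bar Y|\le20\hat\sigma/\sqrt m$.

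In both cases the failure probability is at most $0.031<1/32$. ∎

The next lemma describes the quality of a whole ladder by one integer with a geometric tail.

**Lemma 3.** *For the estimator built from $s\ge2(a+L)$ samples, there is a function $Z\in\{0,\dots,L+1\}$ of these samples such that $\Pr[Z>z]\le8^{-a-z}/3$ for all integers $z\ge0$. Whenever $Z\le L$,*
$$|\hat w-\mu|\le\mathrm{rad}(Z)\qquad\text{and}\qquad\mathrm{rad}(v)\le c_0\,\omega\Big(\frac{a+v+Z}s\Big)\quad(0\le v\le L).\tag{9}$$

*Proof.* Put $u=a+v$. Say that level $v$ *fails* if at least $u$ of its $2u-1$ blocks are not good. By Lemma 2, this has probability at most $\binom{2u-1}u32^{-u}\le8^{-u}/4$.

Suppose that level $v$ does not fail. Then a majority of its left endpoints lie in $[\mu-400\omega(1/m),\mu]$, and so does their median. The right endpoints behave symmetrically. Since $m\ge s/(4u)$, the interval $I(v)$ contains $\mu$ and has length at most $800\,\omega(4u/s)\le c_0\,\omega(u/s)$.

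Let $Z$ be one more than the largest failing level, or $0$ if no level fails. Then $\Pr[Z>z]\le\sum_{v\ge z}8^{-a-v}/4\le8^{-a-z}/3$.

If $Z\le L$, then $J(Z)$ contains $\mu$. It also contains the first nonempty $J(v)$, and hence $\hat w$. This proves the first part of (9). The second follows from $J(v)\subseteq I(\max\{v,Z\})$. ∎

We now handle the adaptively chosen counts. Draw in advance an independent stream of rewards for each arm and each epoch. In epoch $i$, let $Z_{e,j}$ be the variable of Lemma 3 for the first $2^jS_i$ rewards of arm $e$. Define the event
$$\xi_i=\Big\{\sum_eZ_{e,j_e}\le L_i\ \text{ for all }j\in\mathbb Z_{\ge0}^n\text{ with }\sum_e2^{j_e}\le2n\Big\}.$$
It covers every vector of counts that the epoch can reach. The events $\xi_1,\xi_2,\dots$ are independent.

**Lemma 4.** *With either tuning, $\Pr[\xi_i]\ge1-2^{-\lambda_i}$.*

*Proof.* Write $a=a_i$ and $\lambda=\lambda_i$.

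For the box tuning, at most $n(1+\log_2(2n))\le2n^2$ pairs $(e,j)$ are relevant. The probability that any of them has $Z_{e,j}>0$ is at most $2n^28^{-a}\le2^{-\lambda}$.

For the joint tuning, note that $n2^{-a}\le\lambda_1\le\lambda$. Put
$$U_e=\max_{j\ge0}\big(Z_{e,j}-(j-a)_+\big).$$
These are independent nonnegative integer variables. A union bound over $j$ gives $\Pr[U_e>z]\le(a+2)8^{-a-z}/3$. Therefore
$$\mathbb E\,2^{U_e}=1+\sum_{z\ge0}2^z\Pr[U_e>z]\le1+\tfrac49(a+2)8^{-a}\le1+2^{-a-1}.$$
Thus $\mathbb E\,2^{\sum_eU_e}\le\exp(\lambda/2)\le2^\lambda$. By Markov's inequality, $\sum_eU_e\le2\lambda$ with probability at least $1-2^{-\lambda}$.

Every integer $x$ satisfies $x_+\le2^{x-1}$. So if $\sum_e2^{j_e}\le2n$, then $\sum_e(j_e-a)_+\le n2^{-a}\le\lambda$. Adding the two bounds gives $\sum_eZ_{e,j_e}\le3\lambda=L_i$. ∎

### A.3 Main Lemmas

Consider a round of epoch $i$ on the event $\xi_i$. Let $z_e$ be the variable of Lemma 3 at the current count $T(e)$. Then $\sum_ez_e\le L$. Hence (9) holds for every arm, and $z$ is an admissible vector of levels in step 3. For the maximizer $(\tilde M,v)$, put $D=\tilde M\triangle\hat M$ and
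$$W=\sum_{e\in D}\mathrm{rad}_e(v_e),\qquad\text{so that}\qquad G=\hat w(\tilde M)-\hat w(\hat M)+W\le W.$$
The first lemma shows that both the leader and the challenger are within $O(W)$ of optimal.

**Lemma 5.** *On $\xi_i$, every round of epoch $i$ satisfies $\Delta(\hat M)\le G$ and $\Delta(\hat M)+\Delta(\tilde M)\le3W$. In particular, any set returned in this epoch is $M_*$.*

*Proof.* Comparing the maximizer with the pair $(M_*,z)$ and using (9), we get
$$G\ge\hat w(M_*)-\hat w(\hat M)+\sum_{e\in M_*\triangle\hat M}\mathrm{rad}_e(z_e)\ge\Delta(\hat M).$$
Comparing it with $(\tilde M,z)$ gives $\sum_{e\in D}\mathrm{rad}_e(z_e)\le W$. By (9) again,
$$w(\hat M)-w(\tilde M)\le\hat w(\hat M)-\hat w(\tilde M)+W=2W-G.$$
Hence $\Delta(\tilde M)\le\Delta(\hat M)+2W-G\le2W$, while $\Delta(\hat M)\le G\le W$. ∎

Set $\kappa=(12c_0)^2$, $B'=\mathbf B+n$ and $C'=\mathbf C+n$. Call epoch $i$ *large* if
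$$nS_i>16\kappa\,(a_iB'+L_iC').\tag{10}$$
The second lemma compares the credits with near-optimal solutions of (3) and (4), which the algorithm never computes.

**Lemma 6.** *If a large epoch $i$ is reached and $\xi_i$ occurs, then the algorithm returns a set in that epoch.*

*Proof.* Choose $\tau$ feasible for (3) and $\beta$ feasible for (4), with $\sum_e\tau_e\le C'$ and $\sum_e\beta_e\le B'$. Define the targets
$$N_e=\kappa(2a\beta_e+4L\tau_e).$$
Call arm $e$ *saturated* in a round if $T(e)\ge N_e$ at the start of the round.

Consider a round that reaches step 4. Put $x_e=(v_e+z_e)/(2L)$, or $x_e=0$ if $L=0$. Then $\sum_ex_e\le1$. A saturated arm satisfies
$$\frac{a+v_e+z_e}{T(e)}\le\frac1\kappa\Big(\frac1{2\beta_e}+\frac{x_e}{2\tau_e}\Big)\le\frac1\kappa\max\Big\{\frac1{\beta_e},\frac{x_e}{\tau_e}\Big\}.$$
By (9) and (6),
$$\mathrm{rad}_e(v_e)\le\tfrac1{12}\big(\omega_e(1/\beta_e)+\omega_e(x_e/\tau_e)\big).$$
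Now $D\subseteq D_{\hat M}\cup D_{\tilde M}$. Apply the constraints of (3) and (4) to both $\hat M$ and $\tilde M$, and then use Lemma 5:
$$\sum_{e\in D\text{ saturated}}\mathrm{rad}_e(v_e)\le\tfrac16\big(\Delta(\hat M)+\Delta(\tilde M)\big)\le\frac W2.$$
So at least half of the credit added in the round goes to unsaturated arms.

At the end of step 4, an unsaturated arm has $c(e)\le2T(e)<2N_e$. It therefore receives at most $2N_e$ credit in total over the rounds in which it is unsaturated. The credit added during the whole epoch is thus at most
$$4\sum_eN_e\le16\kappa(aB'+LC')<nS_i.$$
Moving to the next epoch requires added credit equal to $nS_i$, so this never happens. Since the epoch has at most $n$ rounds, it returns a set. ∎

### A.4 Proof of Theorem 1

By Lemma 4, all the events $\xi_i$ occur with probability at least $1-\sum_i\delta/(4i^2)\ge1-\delta$. On their intersection, any output is correct by Lemma 5.

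Condition (10) can be written as
$$n2^i>16\kappa\,\frac{a_iB'+L_iC'}{a_i+L_i}.$$
The fraction lies in $[n,B']$. It is constant for the box tuning. For the joint tuning it is nonincreasing in $i$, because $a_i$ is constant, $L_i$ is nondecreasing and $C'\le B'$. Hence the large epochs are exactly those with $i\ge i_0$, for some deterministic $i_0$ with
$$2\le i_0\le1+\log_2(16\kappa B'/n).$$
Since $\mathbf B\le n\mathbf C$, we have $\lambda_{i_0}=O(\Lambda)$.

We have $3\le\lambda_i\le\lambda_{i+1}\le\lambda_i+2$, so $2S_i\le S_{i+1}\le4S_i$. Epoch $i_0-1$ is not large. The first $i_0$ epochs therefore use at most
$$4nS_{i_0}\le16nS_{i_0-1}\le256\kappa\,(a_{i_0}B'+L_{i_0}C')$$
samples. When all the $\xi_i$ occur, Lemma 6 shows that no later epoch is reached. Substituting the two tunings gives the sample bounds in (a) and (b). The box tuning makes at most $2ni_0=O(n\log(2+\mathbf B/n))$ oracle calls.

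For the expectation, note that epoch $i_0+r$ is reached only if $\xi_{i_0},\dots,\xi_{i_0+r-1}$ all fail. This has probability at most $8^{-r}$, and the epoch costs at most $2n4^rS_{i_0}$ samples. Summing over $r\ge1$ gives $\mathbb E[T]\le6nS_{i_0}$. ∎

## B Proof of Lower Bound (Theorem 2)

We first show that the modulus can be attained, up to a constant, from any distribution with slack.

**Lemma 7.** *Let $\eta\in(0,1/2]$ and $R_0=(1-\eta)R$. Let $\varphi\in\mathcal P(\Phi,R_0)$ have mean $\mu$, and let its modulus $\omega$ be defined using $R$. For every $h\in(0,1]$ and every $y$ with $|y|\le\omega(h)/20$, there is $\varphi'\in\mathcal P(\Phi,R)$ with mean $\mu+\eta y$ and $\mathrm{KL}(\varphi,\varphi')\le h$.*

*Proof.* We begin by constructing a distribution $Q$ with mean $\mu+y$ such that
$$\mathrm{KL}(\varphi,Q)\le h\qquad\text{and}\qquad\mathbb E_Q\,\Phi(Y^2/R_0^2)\le3/2,\tag{11}$$
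where $Y=X-\mu$ throughout.

**Case (1):** $\sigma\sqrt h\le4g(h)$. Then $|y|\le g(h)/4$. Let $Q$ be $(1-h/2)\varphi$ plus an atom of mass $h/2$ at $\mu+2y/h$. Its mean is $\mu+y$, and $\mathrm{KL}(\varphi,Q)\le-\log(1-h/2)\le h$. Moreover,
$$|2y/h|\le(R/2)\sqrt{\psi(1/h)}\le R_0\sqrt{\psi(1/h)}.$$
So the atom contributes at most $(h/2)(1/h)=1/2$ to the expectation in (11).

**Case (2):** $\sigma\sqrt h>4g(h)$. Put $b=R^2\psi(1/h)$. Then $\sigma^2>16hb$ and $|y|\le\sigma\sqrt h/16$. Let $f$ be $Y$ clipped to $[-\sqrt b,\sqrt b]$. By (7),
$$\mathbb E_\varphi[Yf]\ge\sigma^2-hb\ge\tfrac{15}{16}\sigma^2.$$
Set $\theta=y/\mathbb E_\varphi[Yf]$, so that $|\theta|\le\sqrt h/\sigma$. Define $dQ/d\varphi=1+\theta(f-\mathbb E_\varphi f)$. This density lies in $[1/2,3/2]$, because $2|\theta|\sqrt b\le1/2$. That proves the second part of (11). The mean of $Q$ is $\mu+\theta\,\mathbb E_\varphi[Yf]=\mu+y$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,
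$$\mathrm{KL}(\varphi,Q)\le\theta^2\,\mathrm{Var}_\varphi f\le\theta^2\sigma^2\le h.$$

In either case, let $\varphi'=(1-\eta)\varphi+\eta Q$. Its mean is $\mu+\eta y$, and convexity gives $\mathrm{KL}(\varphi,\varphi')\le h$. It remains to check the tail condition. Let
$$\|V\|=\inf\{r>0:\mathbb E_{\varphi'}\Phi(V^2/r^2)\le1\}$$
be the Orlicz norm of the convex function $t\mapsto\Phi(t^2)$. It satisfies $\|1\|=1$. By (11), $\mathbb E_{\varphi'}\Phi(Y^2/R_0^2)\le1+\eta/2$, so convexity gives $\|Y\|\le(1+\eta/2)R_0$. Lemma 1 gives $|y|\le R/10$. Therefore
$$\|Y-\eta y\|\le(1+\eta/2)(1-\eta)R+\eta R/10<R,$$
and $\varphi'\in\mathcal P(\Phi,R)$. ∎

*Proof of Theorem 2.* Let $T_e$ be the total number of pulls of arm $e$, and put $d=\log(1/(2.4\delta))>0$. We may assume $\mathbb E[T]<\infty$.

We use the standard change-of-measure inequality. If $\varphi'$ is an instance in the tail class with a unique optimum different from $M_*$, then every $\delta$-correct algorithm satisfies
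$$\sum_e\mathbb E_\varphi[T_e]\,\mathrm{KL}(\varphi_e,\varphi'_e)\ge\mathrm{kl}(1-\delta,\delta)\ge d,\tag{12}$$
where $\mathrm{kl}$ is the binary relative entropy [24]. Mutual absolute continuity is not needed. One applies the chain rule and the data-processing inequality, as in [25], to the run truncated at time $t$ and the event that $M_*$ has been output, and then lets $t\to\infty$.

Set $\tau_e=2+4\,\mathbb E[T_e]/d$. Fix $M\in\mathcal M$ and $x\ge0$ with $\sum_ex_e\le1$. Put $h_e=(x_e+1/n)/\tau_e\in(0,1]$. Then $\sum_e\mathbb E[T_e]h_e\le d/2$. We claim that
$$\frac\eta{20}\sum_{e\in D_M}\omega_e(h_e)\le\Delta(M).\tag{13}$$

Suppose not. Then $M$ strictly beats $M_*$ at a corner of the box
$$\prod_e\big[w(e)-\eta\omega_e(h_e)/20,\ w(e)+\eta\omega_e(h_e)/20\big].$$
The box has nonempty interior, and ties occur only on finitely many hyperplanes. So the box contains a vector $w'$ with a unique optimum different from $M_*$. By Lemma 7, there is an instance $\varphi'$ in the tail class with means $w'$ and $\mathrm{KL}(\varphi_e,\varphi'_e)\le h_e$ for all $e$. This contradicts (12), so (13) holds.

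Since $h_e\ge x_e/\tau_e$, (13) and (6) show that $(20/\eta)^2\tau$ is feasible for (3). Hence
$$\mathbf C\le\frac{400}{\eta^2}\Big(2n+\frac{4\,\mathbb E[T]}d\Big),$$
which rearranges to the stated bound. ∎

## C Extension to Infinite Variance

Fix $1<p<2$ and put $q=p/(p-1)$. Assume only that $\mathbb E|X-\mathbb EX|^p\le R^p$ for every arm. Use the modulus $\omega_e(h)=Rh^{1/q}$ in (3) and (4). By Hölder's inequality, (3) becomes
$$\mathbf C=\inf\Big\{\sum_e\tau_e:\ R^p\sum_{e\in D_M}\tau_e^{1-p}\le\Delta(M)^p\ \text{ for all }M\in\mathcal M\Big\}.$$
In the algorithm, replace (2) by $\bar X\pm200Rm^{-1/q}$.

**Theorem 3.** *In this setting, Theorem 1 and (5) hold with constants depending only on $p$. Let $\eta\in(0,1/2]$ and $\delta\in(0,0.4)$. If every arm has $p$-th central moment at most $((1-\eta)R)^p$, then every $\delta$-correct algorithm satisfies*
$$\mathbb E[T]\ge\Big(\frac{(\eta/20)^q\,\mathbf C}4-\frac n2\Big)\log\frac1{2.4\delta}.$$

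*Proof.* The von Bahr–Esseen inequality [26] states that $\mathbb E|\sum_lY_l|^p\le2\sum_l\mathbb E|Y_l|^p$ for independent centered variables. By Markov's inequality, a block interval misses $\mu$ with probability at most $2/200^p<1/32$. Its half-length is exactly $200\,\omega(1/m)$, so Lemma 2 holds.

Lemmas 3–5, and the proof of $\mathbf C\le\mathbf B\le k\mathbf C$, use the modulus only through its monotonicity and the right inequality of (6). Both remain true. In Lemma 6, replace the left inequality of (6) by $\omega(th)=t^{1/q}\omega(h)$ and take $\kappa=(12c_0)^q$. Appendix A.4 then applies unchanged.

For the lower bound, use Case (1) of Lemma 7 for every distribution. The atom lies within $R_0h^{-1/p}$ of $\mu$, so $\mathbb E_Q|Y/R_0|^p\le3/2$. The last step of that lemma holds with the $L_p$ norm in place of the Orlicz norm. We thus obtain (13) as before. It shows that $(20/\eta)^q\tau$ is feasible for (3), which gives the stated bound. ∎
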